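\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bA}{\mathbf A}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Learning All but $O(k)$ Ideal Response Patterns in Two-Level Diagnostic Classification Models with a Generic Attribute Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-level diagnostic classification model, such as DINA or DINO, $k$ binary attributes determine an ideal response pattern, which is then corrupted by slipping and guessing. We ask how much of the set of ideal patterns can be learned when the $Q$-matrix, the gates, the number $k$ and the error rates are all unknown. We assume that the all-zero and all-one patterns occur, that capable subjects do better than incapable ones, and that the distribution of the patterns lies outside a null set. Then every exact fit that uses no more patterns than the truth differs from it in at most $16k$ patterns, whatever the number of items. With $r$ such populations sharing the patterns and the item parameters, the bound is $16k/r$, and $2k+3$ populations give exact recovery. The order $k/r$ is optimal, and for $k\geq 11$, $2k-4$ populations do not always suffice. Within the DINA or the DINO model, if all attribute profiles occur, $k+3$ populations identify every $Q$-matrix up to redundant columns. We also give conditions for exact recovery from one population that do not require completeness. A penalized $T$-matrix estimator attains these guarantees in large samples.

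\noindent{\it Keywords:} Cognitive assessment, DINA model, DINO model, generic identifiability, knowledge structure, model selection, $Q$-matrix.
\end{abstract}

\section{Introduction}

Diagnostic classification models (DCMs) explain the responses to a test through a few binary attributes, which are linked to the items by the $Q$-matrix \citep{Tatsuoka}. In the DINA model \citep{Junker} and the DINO model \citep{Templin}, a Boolean gate decides whether a subject is capable of an item, and the success probability takes one of two values accordingly. We call a model of this form \emph{two-level}, whatever its gates. The data depend on the attributes only through the ideal, or error-free, response pattern. The central object to be learned is therefore the set of ideal patterns. It is called a knowledge structure in knowledge space theory \citep{DF,Link}.

\cite{LXY} proposed to estimate the $Q$-matrix of the DINA and DINO models with unknown slipping and guessing parameters. They assumed that $Q$ is complete, so that every attribute has a pure item, and that all attribute profiles occur. They left open what can be identified without these assumptions and under other gates. Their argument shows that the column space of the true $T$-matrix is not contained in that of a wrong one. With unknown error rates this comparison is not enough, even for complete $Q$. The data supply only one vector of the true column space, and the wrong space moves with the error rates.

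Later work has supplied conditions on the design under which identification does hold \citep{Chen,XuShang}. For the DINA model with known $k$, \cite{GuXu21} proved that $Q$ and the parameters are jointly identifiable exactly when $Q$ is complete, every attribute has three items, and the columns remain distinct after an identity block is removed. Dependence among attributes can make two items enough \citep{GuXu21,Gu}. Incomplete designs are treated by \cite{GuXu20} when $Q$ is known. The closest recent work is that of \cite{LinXu}. For a given Boolean operator and a given $k$, they characterize identifiability in the noiseless model, and they give sufficient conditions for the DINA model that need no pure items. In knowledge space theory, identifiability has mostly been studied for a known structure, where forward- or backward-gradedness is known to destroy it \citep{Spoto,Heller}. To our knowledge, no result says what can be learned about an arbitrary unknown structure under unknown noise.

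This paper gives such a result. Suppose that the all-zero and all-one patterns occur and that the attribute distribution is generic. We place no other condition on the gates, the $Q$-matrix or the set of profiles that occur. We prove that every exact fit with no more patterns than the truth gets at most $16k$ patterns wrong, although there may be $2^k$ patterns and any number of items. We also prove an approximate converse to the gradedness obstruction: an item parameter can be unidentified only if the structure violates the corresponding gradedness at no more than $8k$ patterns. If $r$ populations share the structure and the item parameters, both bounds are divided by $r$, and $2k+3$ populations identify the structure exactly. The bound on the patterns is optimal up to a constant factor, and the number of populations up to an additive constant.

Exact statements about the $Q$-matrix follow. Within the DINA or the DINO model, when all profiles occur, $k+3$ populations identify every $Q$ up to redundant columns. One population suffices among sparse matrices, provided that enough of the test remains when the items of any one attribute are removed. For a complete $Q$ with two items per attribute, one population identifies arbitrary monotone gates as well, unless some item involves nearly all attributes. These results are generic and compare models by their number of patterns. Those of \cite{GuXu21} and \cite{LinXu} fix $k$ and include statements at all parameter values, so neither kind implies the other.

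The proofs make the column space comparison of \cite{LXY} quantitative. An uncertainty principle shows that a competing fit can alter only $O(k)$ item parameters. A generic distribution then forces the two column spaces to agree up to $O(k/r)$ dimensions. The main step is to show that two column spaces so close together must come from nearly the same patterns. The use of several populations goes back to \cite{HuiWalter}. The first step is close in spirit to the work of \cite{LovettZhang} on sparse distributions under unknown bit-flip noise.

Section \ref{SecMain} describes the model and the estimator and states the theorems. Section \ref{SecDisc} discusses their use and their limits. The proofs are in Section \ref{SecProof}, except for those of two central propositions, which are in the Appendix.

\section{Main results}\label{SecMain}

\subsection{Notation and model specification}

There are $m\geq 2$ items with binary responses $R^1,\dots,R^m$, and $k$ attributes with profile $\bA\in\{0,1\}^k$.

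\emph{Capability indicator.} This is an arbitrary map $\xi=(\xi^1,\dots,\xi^m):\{0,1\}^k\to\{0,1\}^m$. We call $\xi^i$ the gate of item $i$, and set $Q_{ij}=1$ if $\xi^i$ depends on attribute $j$. In the DINA model $\xi^i$ is the ``and'' of the attributes required by item $i$. In the DINO model it is their ``or''.

\emph{States.} The ideal pattern $x=\xi(\bA)$ is the subject's \emph{state}. The \emph{structure} $L\subset\{0,1\}^m$ is the set of states that have positive probability. We write
$$\ell=\log_2|L|\leq k .$$

\emph{Responses.} Given the state $x$, the responses are independent with
$$P(R^i=1\mid x)=c_i^{x_i}g_i^{1-x_i}.$$
Here $g_i$ is the guessing probability and $1-c_i$ is the slipping probability.

\emph{Populations.} We sample from $r\geq1$ labeled populations. They share $L$, $c$ and $g$, and population $t$ has its own distribution $\pi_t$ on $L$. The usual setting is $r=1$.

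\begin{definition}
A \emph{representation} consists of a set $L'\subset\{0,1\}^m$, parameters $0\leq g_i'\leq c_i'\leq1$, and distributions $\pi'_1,\dots,\pi'_r$ supported within $L'$, which together reproduce the true response distribution in every population. It is \emph{parsimonious} if $|L'|\leq|L|$. A feature of the model is \emph{identified} within a class $\mathcal K\ni L$ of structures if all parsimonious representations with $L'\in\mathcal K$ share it. Unless stated otherwise, $\mathcal K$ contains all nonempty subsets of $\{0,1\}^m$.
\end{definition}

Some parsimony is unavoidable, since $L'=\{0,1\}^m$ with no noise fits any data. If $|L|=2^k$, every competitor with at most $k$ attributes is parsimonious.

\subsection{Estimation of the structure}

\emph{The $T$-matrix.} Following \cite{LXY}, let $T_{c,g}(L')$ have one row for each nonempty set $I$ of items and one column for each $x\in L'$, with entry $\prod_{i\in I}c_i^{x_i}g_i^{1-x_i}$. Draw an i.i.d.\ sample from each population, and let $N$ be the smallest sample size. The $I$-th entry of the vector $\alpha_t$ is the proportion of sample $t$ that responds positively to all items in $I$. Put
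$$S(L')=\min_{c',g',\pi'}\Big(\sum_{t=1}^r|T_{c',g'}(L')\pi_t'-\alpha_t|^2\Big)^{1/2},$$
where the minimum is over $0\le g_i'\le c_i'\le 1$ and over distributions $\pi'_t$ on $L'$. With $\lambda_N\to0$ and $\sqrt N\lambda_N\to\infty$, define
\begin{equation}\label{est}
\hat L\in\arg\min_{L'\in\mathcal K}\{S(L')+\lambda_N|L'|\}.
\end{equation}
The estimator does not use $k$.

\begin{proposition}\label{PropEst}
Let $L\in\mathcal K$. With probability tending to one as $N\to\infty$, $\hat L$ is the structure of a parsimonious representation. The distance from the fitted $(\hat c,\hat g,\hat\pi)$ to the set of representations on $\hat L$ tends to zero in probability.
\end{proposition}

Thus every property of parsimonious representations proved below is a large sample guarantee for \eqref{est}.

\paragraph{Illustrative example.} Let $Q$ be the $2\times2$ identity matrix, and let the two attributes be positively correlated with all four profiles present. The responses are also fitted exactly by $L'=\{00,11\}$, in which both items require the same attribute. It suffices to take $g_1'=0$, $c_1'=1$, $g_2'=P(R^2=1\mid R^1=0)$ and $c_2'=P(R^2=1\mid R^1=1)$. So completeness and diversity do not identify $Q$ when $c$ and $g$ are unknown. Some states can be lost, and the question is how many.

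\subsection{Theoretical properties}

\subsubsection{Notation}

Let $x^{(i)}$ be the pattern $x$ with its $i$-th coordinate flipped. A \emph{move} is a pair $e=(i,b)$ with $b\in\{0,1\}$. It applies to the patterns with $x_i=b$ and sends $x$ to $x^{(i)}$. Each move has a parameter: $\theta_{(i,0)}=g_i$ and $\theta_{(i,1)}=c_i$.

\begin{definition}
The \emph{boundary size} of $e=(i,b)$ is
$$w_e=\#\{x\in L: x_i=b,\ x^{(i)}\notin L\}.$$
For a set $J$ of moves, $\nu(J)$ is the largest number of disjoint pairs $\{x,x^{(i)}\}$ with $x\in L$, $x^{(i)}\notin L$ and $(i,x_i)\in J$.
\end{definition}

Clearly $\nu(J)\geq w_e$ for $e\in J$. The cases $w_{(i,0)}=0$ and $w_{(i,1)}=0$ are forward- and backward-gradedness in item $i$.

Let $h$ be the largest integer $h\ge0$ such that
\begin{equation}\label{h}
rh\leq 2\ell+2\log_2\min\{h+1,|L|\}.
\end{equation}
Then $h\leq4\ell/r$, and so $h\le\{2\ell+2\log_2(4\ell+1)\}/r$. Since $\log_2(h+1)\leq h$ for integers $h\geq0$, we have $h=0$ when $r>2\ell+2$.

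We use the following conditions.
\begin{itemize}
\item[C1] The structure $L$ contains $\mathbf 0$ and $\mathbf 1$, each $\pi_t$ is positive on $L$, and $0\leq g_i<c_i\leq1$ for all $i$.
\item[C2] No item is pure noise. That is, no $R^i$ is both independent of the other responses in every population and equally distributed in all populations.
\item[C3] The distributions are \emph{generic}: the $r(|L|-1)$ numbers $\pi_t(x)$, $x\in L\setminus\{\mathbf 0\}$, are algebraically independent over $\mathbb Q$.
\end{itemize}
Condition C3 excludes countably many hypersurfaces. It therefore holds for Lebesgue almost every $(\pi_1,\dots,\pi_r)$, and for almost every choice of attribute distributions on a given set of profiles. It places no restriction on $c$ and $g$. We shall see that C1 and C3 imply C2.

\subsubsection{Results for arbitrary gates}

The first theorem is the main result.

\begin{theorem}\label{ThmMain}
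Suppose that C1 and C3 hold.
\begin{itemize}
\item[(a)] Every parsimonious representation satisfies
$$|L\,\triangle\,L'|\leq 4h\leq 16\ell/r .$$
\item[(b)] The parameter $\theta_e$ is identified if $w_e>2h$. It is not identified if $w_e=0$.
\item[(c)] All of $L,c,g,\pi_1,\dots,\pi_r$ are identified if $w_e>2h$ for every move $e$, or if $\nu(J)>2|J|/r$ for every nonempty set $J$ of moves.
\item[(d)] If $r>2\ell+2$, then $L$ is identified, and $\theta_e$ is identified if and only if $w_e>0$.
\end{itemize}
\end{theorem}

The negative statement in (b) is the known obstruction of \cite{Spoto}. The next theorem shows that (a) is optimal up to a constant factor and (d) up to an additive constant.

\begin{theorem}\label{ThmSharp}
Let $k\geq11$, $1\le r\leq2k-4$ and $q=\lfloor(2k-4)/r\rfloor$. There are structures $L_1$ and $L_2$ on the same items, both containing $\mathbf 0$ and $\mathbf 1$, with $|L_1|=|L_2|\leq2^k$ and $|L_1\triangle L_2|=2q$, that have the following property. Whenever $0<g_i<c_i<1$ for all $i$, a nonempty open set of positive distributions $(\pi_1,\dots,\pi_r)$ on $L_1$ admits a representation on $L_2$.
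\end{theorem}

Some of the conclusions survive without C3.

\begin{theorem}\label{ThmAll}
Suppose that C1 holds.
\begin{itemize}
\item[(a)] Under C2, a parsimonious representation has $g_i'\neq g_i$ for at most $2\ell$ items and $c_i'\neq c_i$ for at most $2\ell$ items. Both bounds can be attained. On the items whose two parameters are correct, the joint distribution of the ideal responses is correct.
\item[(b)] Let $\pi_1,\dots,\pi_r$ be independent draws from a law that gives probability zero to every proper linear subspace of $\mathbb R^L$. If $r>4\ell$, then the conclusion of Theorem \ref{ThmMain}(d) holds almost surely.
\end{itemize}
\end{theorem}

Part (b) covers low-dimensional attribute models. An example is independent attributes whose vector of mastery rates is drawn, for each population, from a density on $(0,1)^k$. Indeed, a nonzero linear form in $\pi_t$ is then a nonzero polynomial in the rates.

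\subsubsection{Results for the $Q$-matrix}

We now suppose that all $2^k$ profiles occur. For a matrix $Q$ with no zero row, let $L(Q)$ be its set of DINA states. The vector $\mathbf 1-\xi(\bA)$ is the Boolean sum, or entrywise maximum, of the columns of the attributes absent from $\bA$. Hence $L(Q)\subset L(Q')$ exactly when each column of $Q$ is a Boolean sum of columns of $Q'$.

Let $Q^\circ$ consist of the distinct nonzero columns of $Q$ that are not Boolean sums of strictly smaller columns. These are the nonzero elements of $\{\mathbf 1-x:x\in L(Q)\}$ that are not Boolean sums of smaller elements, and they generate that set \citep[the ``base'' of][]{DF}. So $L(Q)$ and $Q^\circ$ determine each other, up to the order of the columns. Even noiseless data can reveal no more than $Q^\circ$. A complete $Q$ has $Q^\circ=Q$.

\begin{theorem}\label{ThmDINA}
Under the DINA model with $L=L(Q)$, suppose that C1 and C3 hold.
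\begin{itemize}
\item[(a)] If $r>\ell+2$, in particular if $r\geq k+3$, then $Q^\circ$ is identified within the class of DINA models with any number of attributes.
\item[(b)] Let $r\geq1$. Suppose that each item requires at most $d$ attributes. Suppose also that, for each attribute, the items that do not require it together involve more than $d^2+d\log_2(d+1)$ attributes. Let $Q'$ have any number of columns and at most $d$ ones in each row. Then $L(Q')$ carries a representation if and only if each column of $Q$ is a Boolean sum of columns of $Q'$. In particular, $Q^\circ$ is identified within the class of such matrices.
\end{itemize}
In both cases, $\theta_e$ is identified within the class if and only if $w_e>0$. The same statements hold for the DINO model.
\end{theorem}

Neither part needs a pure item or a second item for any attribute. The last theorem returns to complete designs but leaves the gates unknown. They may differ from item to item and may include threshold or multiple-strategy rules.

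\begin{theorem}\label{ThmGate}
Suppose that every gate is nondecreasing and nonconstant, that all profiles occur, and that C1 and C3 hold. Suppose that $Q$ is complete, that each column has at least two ones, and that each row has at most $d$ ones, where $2^{k-d}>8k/r$. Then $L,c,g,\pi_1,\dots,\pi_r$ are identified. Moreover, $L$ determines $k$, $Q$ and the gates among complete models with nondecreasing gates, up to relabeling of the attributes.
\end{theorem}

\begin{remark}\label{RemSharp}
Let $0<g_i<c_i<1$. The conclusion of Theorem \ref{ThmDINA}(a) fails on an open set of distributions when $r=k\geq 2$ and $Q$ is the identity. For $r=1$, the conclusion of Theorem \ref{ThmGate} can fail when $2^{k-d}<d$. So the bounds on $r$ in the first theorem and on $d$ in the second are sharp up to additive constants. Both claims are proved in Section \ref{SecThm}.
\end{remark}

\begin{remark}
Consider the DINA model with $m=k\geq 20$ items, where item $i$ requires attributes $i$ and $i+1$ modulo $k$. There is no pure item. No state shows $101$ on three consecutive items. For any move, we can fix the values of four consecutive attributes so that the move applies and creates this pattern. The other attributes contain $\lfloor(k-4)/2\rfloor$ disjoint consecutive pairs, so $w_e\geq2^{\lfloor(k-4)/2\rfloor}>8k$. By Theorem \ref{ThmMain}(c), one generic population identifies this model against competitors with arbitrary gates.
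\end{remark}

\section{Discussions and implementation}\label{SecDisc}

\paragraph{Checking a design.} The numbers $w_e$ and $h$ can be computed from the list of states before any data are collected. By Theorem \ref{ThmMain}(b), the parameters that may be unidentified are among those with $w_e\leq2h$.

\paragraph{Size of the bounds.} With one population and $2^{20}$ states we have $h=51$, so at most $204$ patterns are wrongly included or omitted. With $2^8$ states we have $h=25$, and the bound of $100$ is weak. For small tests, the results on several populations and Theorem \ref{ThmDINA} are the informative ones.

\paragraph{Sources of populations.} Populations may be countries, cohorts or the cells of a few background variables. For a DINA test with eight attributes, eleven generic groups identify $Q^\circ$, whatever the design. The item parameters must be the same in all groups. This is a substantive assumption.

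\paragraph{Limitations.} We do not give a necessary and sufficient condition for exact recovery of every structure from one population, and Theorem \ref{ThmMain}(b) leaves the range $0<w_e\leq2h$ undecided. We make no claim about the cost of computing \eqref{est} or about the sample size that it needs. Models with more than two success probabilities per item, such as NIDA and NIDO, are not covered.

\section{Proofs of the theorems}\label{SecProof}

\subsection{Preliminary results: propositions and lemmas}

Fix a representation, and let
$$J=\{e:\theta_e'\neq\theta_e\}$$
be the set of moves whose parameters it changes. Vectors are indexed by $\{0,1\}^m$, and distributions are extended by zero. We write $V_K$ for the space of vectors supported within $K$, and $D[Y,X]$ for the submatrix of $D$ with rows $Y$ and columns $X$. The following change of basis is a two-sided form of the shift of the $T$-matrix used by \cite{LXY}.

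\begin{lemma}\label{LemD}
Conditions C1 and C3 imply C2. Under C1 and C2, we have $\pi_t'=D\pi_t$ for all $t$, where $D=D_1\otimes\dots\otimes D_m$ and
$$D_i=\frac1{c_i'-g_i'}\begin{pmatrix}c_i'-g_i&c_i'-c_i\\ g_i-g_i'&c_i-g_i'\end{pmatrix}.$$
Rows and columns are labeled $0,1$. Each $D_i$ is invertible, has a positive diagonal, and has columns that sum to one. Also $D_i(1-b,b)\neq0$ if and only if $(i,b)\in J$.
\end{lemma}

\begin{proof}
The response distribution in population $t$ is $(M_1\otimes\dots\otimes M_m)\pi_t$, where
$$M_i=\begin{pmatrix}1-g_i&1-c_i\\ g_i&c_i\end{pmatrix}$$
is invertible. If $R^i$ is independent of the other responses, then $x_i$ is therefore independent of the other coordinates. This gives $\pi_t(\mathbf 0)\pi_t(\mathbf 1)=\pi_t(\mathbf 0^{(i)})\pi_t(\mathbf 1^{(i)})$. After $\pi_t(\mathbf 0)$ is replaced by one minus the other masses, this is a nontrivial polynomial relation, which C3 excludes.

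Now assume C2. If $g_i'=c_i'$, or if coordinate $i$ is constant on the union of the supports of the $\pi'_t$, then item $i$ is pure noise. So the average over populations of $P(R^i=1)$ lies strictly between $g_i'$ and $c_i'$. By C1 it also lies strictly between $g_i$ and $c_i$. Hence $c_i'>g_i$ and $c_i>g_i'$. Define $M_i'$ from $(c_i',g_i')$ in the same way. Then $D_i=(M_i')^{-1}M_i$, and the claims follow.
\end{proof}

In the rest of this subsection we assume C1 and C2. The two models have the column spaces $V_L$ and $V'=D^{-1}V_{L'}$ in the true coordinates. Put
$$W=V_L\cap V',\qquad \rho=|L|-\dim W,\qquad \rho'=|L'|-\dim W .$$
Then $\rho=\rank D[L'^c,L]$, where $L'^c$ is the complement of $L'$. Every $\pi_t$ lies in $W$. For a parsimonious representation, $\rho'\leq\rho$.

\begin{lemma}\label{LemZero}
If $\rho=0$, then $L\subset L'$. If the representation is also parsimonious, then $L'=L$ and $w_e=0$ for every $e\in J$.
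\end{lemma}

\begin{proof}
Let $x\in L$. Then $D(x,x)\neq0$, and $D(x^{(i)},x)\neq0$ whenever $(i,x_i)\in J$. Since $D[L'^c,L]=0$, all these patterns lie in $L'$.
\end{proof}

\begin{lemma}\label{LemGen}
Assume C3. Let $F$ be a field generated over $\mathbb Q$ by $\tau$ real numbers. If $q$ linearly independent linear forms on $\mathbb R^L$, with coefficients in $F$, vanish at every $\pi_t$, then $rq\leq\tau$. In particular, $r\rho\leq|J|$.
\end{lemma}

\begin{proof}
The $q$ equations and $\sum_x\pi_t(x)=1$ are linearly independent. So all coordinates of $\pi_t$ are affine functions, over $F$, of $|L|-1-q$ of them. The field generated by $F$ and all the $\pi_t$ thus has transcendence degree at most $\tau+r(|L|-1-q)$. By C3 this degree is at least $r(|L|-1)$. For the last claim, use the rows of $D[L'^c,L]$. Their entries are polynomials in the $|J|$ nonzero off-diagonal entries of the $D_i$, because the columns of each $D_i$ sum to one.
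\end{proof}

The next proposition rests on an uncertainty principle. When every $D_i$ is a Hadamard matrix, inequality \eqref{unc} below is the familiar one of the type of \cite{DonohoStark}. We need it for triangular factors as well.

\begin{proposition}\label{PropUnc}
For $x\in L$, let $n(x)=\#\{i:(i,x_i)\in J\}$. Then
$$2^{n(x)}\leq\min\{\rho+1,|L|\}\,|L'| .$$
\end{proposition}

\begin{proof}
Let $\|v\|$ be the number of nonzero entries of $v$. We first show, by induction on the number of factors, that
\begin{equation}\label{unc}
\|v\|\,\|Dv\|\geq2^{n(x)}\quad\text{whenever } v(x)\neq0 .
\end{equation}
This is trivial with no factors. Write $D=D_1\otimes C$, and split $v=(v_0,v_1)$ by the first coordinate. Then $Dv=(Cu_0,Cu_1)$, where $u_y=D_1(y,0)v_0+D_1(y,1)v_1$. The pairs $(v_0,v_1)$ and $(u_0,u_1)$ span the same space. Hence $\|u_y\|\leq\|v\|$ and $\|Cv_y\|\leq\|Dv\|$ for $y=0,1$. It follows that
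$$\|v\|\,\|Dv\|\geq\sum_y\|v_y\|\,\|Cv_y\|,\qquad \|v\|\,\|Dv\|\geq\sum_y\|u_y\|\,\|Cu_y\| .$$
Let $x=(b,z)$, and let $n(z)$ count the moves on the last $m-1$ items. Since $v_b(z)\neq0$, the first sum is at least $2^{n(z)}$. This suffices if $(1,b)\notin J$. Suppose that $(1,b)\in J$. If $v_{1-b}(z)\neq0$, then both terms of the first sum are at least $2^{n(z)}$. Otherwise $u_y(z)=D_1(y,b)v_b(z)\neq0$ for both $y$, and both terms of the second sum are at least $2^{n(z)}$. This proves \eqref{unc}.

Since $\pi_1\in W$ and $\pi_1(x)\neq0$, column $x$ of $D[L'^c,L]$ is a combination of the other columns. It is then a combination of at most $\rho$ of them. This gives $v\in W$ with $v(x)=1$ and $\|v\|\leq\min\{\rho+1,|L|\}$. As $\|Dv\|\leq|L'|$, the result follows from \eqref{unc}.
\end{proof}

Note that $n(\mathbf 0)$ and $n(\mathbf 1)$ count the changed guessing and slipping parameters. So every parsimonious representation satisfies
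\begin{equation}\label{nbound}
n(\mathbf 0),\ n(\mathbf 1)\leq\ell+\log_2\min\{\rho+1,|L|\},\qquad |J|=n(\mathbf 0)+n(\mathbf 1).
\end{equation}

The next two propositions turn closeness of the column spaces into combinatorial information. They are proved in the Appendix.

\begin{proposition}\label{PropDiff}
$|L\,\triangle\,L'|\leq2(\rho+\rho')$.
\end{proposition}

\begin{proposition}\label{PropMatch}
$\nu(J)\leq\rho+\rho'$.
\end{proposition}

A DINA competitor obeys a further restriction.

\begin{proposition}\label{PropHorn}
Assume C3. Suppose that $L'=L(Q')$ and $\rho\geq1$. Then there are an item $j$ and a set $I\not\ni j$ of items, with $|I|$ at most the number of ones in row $j$ of $Q'$, that have the following property. Put
$$\gamma(x)=D_j(0,x_j)\prod_{i\in I}D_i(1,x_i).$$
Let $Z$ be the number of distinct restrictions, to the items outside $I\cup\{j\}$, of the states $x\in L$ with $\gamma(x)\neq0$. Then
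$$Z\geq1\quad\text{and}\quad rZ\leq1+\min\{|I|,n(\mathbf 0)\}.$$
\end{proposition}

\begin{proof}
Choose $y\notin L'$ and $x\in L$ with $D(y,x)\neq0$. Consider the profile that has exactly the attributes required, under $Q'$, by the items with $y_i=1$. Its state is at least $y$ and differs from $y$. So it is capable of some item $j$ with $y_j=0$. For each attribute required by $j$, choose an item with $y_i=1$ that requires it, and let $I$ be the set of chosen items. Then no state of $L'$ is $1$ on $I$ and $0$ at $j$. Also $\gamma(x)$ is a factor of $D(y,x)$, so $Z\geq1$.

For a pattern $z$ on the remaining items, let $\phi_z(v)$ be the sum of $\gamma(x)v(x)$ over the $x\in L$ that restrict to $z$. Consider the entries of $D\pi_t$ at the patterns that are $1$ on $I$ and $0$ at $j$. They all vanish. They are also the image of the vector $(\phi_z(\pi_t))_z$ under the Kronecker product of the remaining $D_i$, which is invertible. So $\phi_z(\pi_t)=0$ for all $z$ and $t$.

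The $Z$ nonzero forms $\phi_z$ have disjoint supports, so they are independent. Divide them by $D_j(0,0)\prod_{i\in I}D_i(1,1)$. Their coefficients are then products of the ratios $D_j(0,1)/D_j(0,0)$ and $D_i(1,0)/D_i(1,1)$, $i\in I$. The ratio for $i\in I$ is zero unless $g_i'\neq g_i$. Now apply Lemma \ref{LemGen}.
\end{proof}

\subsection{Proof of the theorems}\label{SecThm}

\begin{proof}[Proof of Proposition \ref{PropEst}]
Let $S_0(L')$ be $S(L')$ with each $\alpha_t$ replaced by its expectation. These expectations determine the response distributions, and the parameter space is compact. So $S_0(L')=0$ exactly when $L'$ carries a representation. At every parameter value, the sample loss and the population loss differ by at most $\varepsilon_N=(\sum_t|\alpha_t-E\alpha_t|^2)^{1/2}=O_p(N^{-1/2})$. The criterion in \eqref{est} at $L$ is therefore at most $\varepsilon_N+\lambda_N|L|$. With probability tending to one, this is smaller than the criterion at each of the finitely many $L'$ with $S_0(L')>0$ or $|L'|>|L|$. On that event, the population loss at the fitted parameters is at most $2\varepsilon_N$. Continuity and compactness give the second claim.
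\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Take a parsimonious representation. By Lemma \ref{LemGen} and \eqref{nbound},
\begin{equation}\label{key}
r\rho\leq|J|\leq2\ell+2\log_2\min\{\rho+1,|L|\}.
\end{equation}
So $\rho'\leq\rho\leq h$, and Proposition \ref{PropDiff} gives (a). Proposition \ref{PropMatch} gives
$$\nu(J)\leq2\rho\leq\min\{2h,\,2|J|/r\}.$$
In particular, $w_e\leq2h$ for every $e\in J$, which is the first half of (b). Under either hypothesis of (c), $J$ must be empty. Then $\pi_t'=\pi_t$, and so $L'=L$.

If $w_e=0$, move $\theta_e$ slightly toward the other parameter of the same item. The resulting matrix $D$ is close to the identity, maps $V_L$ into itself, and preserves total mass. So each $D\pi_t$ is a positive distribution on $L$, and we have a second representation. This completes (b).

Finally, if $r>2\ell+2$, then $\rho\leq h=0$, and Lemma \ref{LemZero} gives (d).
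\end{proof}

The lower bounds use one device. Let $0<g_i<c_i<1$, and let $J_0$ be a set of moves on distinct items. For $e=(i,b)\in J_0$, changing $\theta_e$ alone gives a matrix $D_i$ that transfers a fraction $s_e$ of the mass at each $x$ with $x_i=b$ to $x^{(i)}$. Every small $s_e$, of either sign, arises in this way. Write $D(s)$ for the Kronecker product. If all the vectors $D(s)\pi_t$ are nonnegative, then they form a representation.

\medskip
\begin{proof}[Proof of Theorem \ref{ThmSharp}]
Put $n=k-2$, so that $rq\leq2n$. Take $2n$ core items, together with enough marker items to have $2q+2$ marker patterns. Let $y=(\mathbf 1_n,\mathbf 0_n)$ be a core pattern. Let $J_0$ consist of the $2n$ moves toward $y$, namely $(i,0)$ for $i\leq n$ and $(i,1)$ for $n<i\leq2n$. Let $\Omega$ consist of the following patterns:
\begin{itemize}
\item those with all markers zero and core $(z,\mathbf 0_n)$, $z\in\{0,1\}^n$;
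\item those with all markers one and core $(\mathbf 1_n,z)$, $z\in\{0,1\}^n$;
\item for each of $2q$ other marker patterns, indexed by $j$, the \emph{center} $y_j$ with core $y$ and its neighbors $y_j^{(i)}$, $i\leq2n$.
\end{itemize}
The set $\Omega$ is closed under the moves in $J_0$, so $D(s)$ preserves $V_\Omega$. Put
$$L_1=\Omega\setminus\{y_1,\dots,y_q\},\qquad L_2=\Omega\setminus\{y_{q+1},\dots,y_{2q}\}.$$
Both contain $\mathbf 0$ and $\mathbf 1$. Both have $2^{n+1}+q(4n+1)$ elements, which is at most $2^{n+2}$ because $q\leq2n$ and $n\geq9$. For $\pi_t\in V_\Omega$,
$$(D(s)\pi_t)(y_j)=\pi_t(y_j)+\sum_{i=1}^{2n}s_i\,\pi_t(y_j^{(i)}).$$

Let $\Gamma_1$ and $\Gamma_2$ be the $rq\times2n$ matrices with entries $\pi_t(y_j^{(i)})$. Their rows are indexed by $(t,j)$, with $j\leq q$ and $j>q$ respectively. Let $s^0=(1,-1,0,\dots,0)^\top$. Choose positive masses on the non-central states so that $\Gamma_1s^0>0$ and $\Gamma_2s^0<0$ entrywise, and so that $\Gamma_2$ has full row rank. This is possible because the inequalities define a nonempty open set. Give the centers with $j>q$ the masses $-\varepsilon\Gamma_2s^0$, and normalize each $\pi_t$.

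For small $\varepsilon>0$, each $\pi_t$ is positive exactly on $L_1$, and each $D(\varepsilon s^0)\pi_t$ is positive on $L_2$ and zero elsewhere. Since $\Gamma_2$ has full row rank, the equations $(D(s)\pi_t)(y_j)=0$, $j>q$, have a solution $s$ near $\varepsilon s^0$ for all nearby distributions on $L_1$. Positivity on $L_2$ persists by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmAll}]
(a) The bounds follow from \eqref{nbound}. The columns of each $D_i$ sum to one, so summing $\pi_t'=D\pi_t$ over the changed items shows that the margins on the other items agree.

To attain the bounds, take $k$ independent attributes with two pure items each, and $0<g_i<c_i<1$. Then $\ell=k$. For the two items of one attribute, with mean responses $\mu_1$ and $\mu_2$, multiply $c_1-\mu_1$ and $\mu_1-g_1$ by a number $u\neq1$ close to one. Divide $c_2-\mu_2$ and $\mu_2-g_2$ by $u$. The two means and the covariance do not change, so neither does the $2\times2$ table. Doing this for each attribute changes all $2k$ guessing and all $2k$ slipping parameters.

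(b) Given $\pi_1$, equality of $P(R^i=1)$ in populations 1 and 2 confines $\pi_2$ to a proper subspace. So C2 holds almost surely, and then $|J|\leq4\ell$ by (a). Fix one of the finitely many pairs $(J,L')$ with $|J|\leq4\ell$. Regard $B(s)=D[L'^c,L]$ as a polynomial in the vector $s\in\mathbb C^J$ of off-diagonal entries. Let
$$Y_t=\{s\in\mathbb C^J:B(s)\pi_1=\dots=B(s)\pi_t=0\},\qquad Y_0=\mathbb C^J .$$
Call an irreducible component of $Y_t$ bad if $B$ does not vanish identically on it. Given $\pi_1,\dots,\pi_t$, choose a point $s$ with $B(s)\neq0$ in each bad component. Almost surely $B(s)\pi_{t+1}\neq0$ at each of these finitely many points. Every bad component of $Y_{t+1}$ is then a proper subvariety of a bad component of $Y_t$, and so has smaller dimension. Since $r\geq|J|+1$, the set $Y_r$ has no bad component. Thus $\rho=0$, and Lemma \ref{LemZero} applies. The case $w_e=0$ is as in Theorem \ref{ThmMain}. Counting dimensions over successive experiments in this way is standard; see \cite{Sontag}.
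\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDINA}]
By Lemma \ref{LemZero}, it suffices in each part to show that $\rho=0$. The converse statements hold because $L\subset L'$ gives a representation with the true parameters, and because $w_e=0$ gives a second representation on $L$.

(a) Take a parsimonious DINA representation. If $\rho\geq2$, then \eqref{key} gives $r\leq\{2\ell+2\log_2(\rho+1)\}/\rho\leq\ell+\log_23$. If $\rho=1$, then Proposition \ref{PropHorn} and \eqref{nbound} give $r\leq1+n(\mathbf 0)\leq\ell+2$. Both contradict $r>\ell+2$.

(b) Take any representation on $L(Q')$, and suppose that $\rho\geq1$. Let $I$, $j$ and $\gamma$ be as in Proposition \ref{PropHorn}, so that $|I|\leq d$ and $Z\leq d+1$. Choose a state $x=\xi(\bA)$ with $\gamma(x)\neq0$. From here on, requirements refer to the true $Q$. Choose an attribute $a$ required by item $j$. If $x_j=0$, choose it to be absent from $\bA$.

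The items in $I$ require at most $d^2$ attributes. Let $U$ be the set of attributes that are required by no item in $I$ but by some item that does not require $a$. By hypothesis, $|U|>d\log_2(d+1)$. Among the items that do not require $a$, take a minimal set $C$ whose requirements cover $U$. Then $|C|>\log_2(d+1)$. By minimality, each item of $C$ has a private attribute in $U$, which no other item of $C$ requires. The set $C$ is disjoint from $I\cup\{j\}$.

Consider the profiles that agree with $\bA$ at $a$, are arbitrary at the $|C|$ private attributes, and equal one elsewhere. Their states $\tilde x$ show all $2^{|C|}$ patterns on $C$. They satisfy $\tilde x_i\geq x_i$ for $i\in I$, and $\tilde x_j\leq x_j$. So each factor of $\gamma(\tilde x)$ is either the corresponding factor of $\gamma(x)$ or a diagonal entry, and $\gamma(\tilde x)\neq0$. Thus $Z\geq2^{|C|}>d+1$, a contradiction.

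For the DINO model, complement all attributes and responses. This gives the DINA model with the same $Q$ and with $(c,g)$ replaced by $(1-g,1-c)$, by the duality of \cite{LXY}. Conditions C1 and C3 are preserved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGate}]
Order the items so that $\xi^i(\bA)=A^i$ for $i\leq k$. Then $\ell=k$, and a state is determined by its first $k$ coordinates. Let $i>k$. Flipping coordinate $i$ of a state always leaves $L$, and $\xi^i$ takes each value on at least $2^{k-d}$ profiles. Now let $i\leq k$. Some gate $\xi^j$ with $j>k$ depends on attribute $i$. It differs on at least $2^{k-d}$ pairs of profiles that differ only in attribute $i$. For either profile of such a pair, flipping coordinate $i$ of its state leaves $L$. Hence $w_e\geq2^{k-d}>8k/r\geq2h$ for all $e$, and Theorem \ref{ThmMain}(c) applies.

A complete nondecreasing $\xi$ is an order isomorphism from $\{0,1\}^k$ onto $L$. Two such maps with the same image differ by an order automorphism of $\{0,1\}^k$, which is a permutation of the coordinates.
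\end{proof}

\begin{proof}[Proof of Remark \ref{RemSharp}]
Let $Q$ be the identity and $r=k$. Let $y=(1,\dots,1,0)$, and let $J_0$ be the $k$ moves toward $y$. The set $\{0,1\}^k\setminus\{y\}$ is a DINA structure, since the complements of its elements are closed under Boolean sums. Take distributions that vanish exactly at $y$ and for which the matrix $(\pi_t(y^{(i)}))_{t,i}$ is nonsingular. This matrix is the Jacobian at $s=0$ of the equations $(D(s)\pi_t)(y)=0$. By the implicit function theorem, all nearby positive distributions have a representation without $y$.

For the second claim, take the DINA model with $k$ pure items, one item that requires attributes $1,\dots,d$, and a second pure item for each of the other attributes. Let $J_0=\{(i,0):i\leq d\}$. Closing $L$ under these moves adds only $2^{k-d}$ patterns. They have ones on the first $d$ items and a zero on the combined item. Requiring $D(s)\pi_1$ to vanish on them gives $2^{k-d}<d$ equations in $d$ unknowns. The entries of the Jacobian at $s=0$ are the masses of distinct nonzero states, so it has full row rank by C3. Hence there are solutions $s\neq0$ arbitrarily near zero, and $g$ is not identified.
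\end{proof}

\appendix
\section{Technical proofs}

For Hadamard matrices the following bound is known from the study of matrix rigidity; see \cite{deWolf}. We need it without orthogonality.

\begin{lemma}\label{LemRank}
Let $B=B_1\otimes\dots\otimes B_n$, where each $B_i$ is an invertible $2\times2$ matrix with no zero entry. Then $\rank B[Y,X]\geq|X||Y|/2^n$ for all $X,Y\subset\{0,1\}^n$.
\end{lemma}

\begin{proof}
We use induction, the case $n=0$ being trivial. Write $B=B_1\otimes C$. Split $X$ and $Y$ by the first coordinate into $X_0,X_1$ and $Y_0,Y_1$, which are subsets of $\{0,1\}^{n-1}$. Column $(b,z)$ of $B[Y,X]$ is
$$\big(B_1(0,b)\,C[Y_0,z],\ B_1(1,b)\,C[Y_1,z]\big).$$
Project the column space onto the first block. As $B_1$ has no zero entry, the image has dimension $\rank C[Y_0,X_0\cup X_1]$. As $B_1$ is invertible, the kernel contains $(0,C[Y_1,z])$ for every $z\in X_0\cap X_1$. Therefore
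$$\rank B[Y,X]\geq\frac{|Y_0||X_0\cup X_1|+|Y_1||X_0\cap X_1|}{2^{n-1}} .$$
The same bound holds with $Y_0$ and $Y_1$ exchanged. The average of the two bounds is $|X||Y|/2^n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropDiff}]
Let $I$ be the set of items whose two moves both lie in $J$, and let $n=|I|$. For $i\notin I$, the matrix $D_i$ is triangular. Conjugating it by a diagonal matrix rescales the rows and columns of $D[L'^c,L]$, and so preserves the rank. Such conjugations can make the off-diagonal entry of $D_i$ tend to zero, and the rank cannot increase in the limit. For a lower bound on $\rho$, we may therefore replace each $D_i$, $i\notin I$, by its diagonal part.

The resulting matrix is block diagonal, with one block for each pattern $z$ on the items outside $I$. Each block is a nonzero multiple of $\bigotimes_{i\in I}D_i$. Let $L_z,L_z'\subset\{0,1\}^I$ be the sections of $L$ and $L'$ at $z$. Put $u_z=|L_z|/2^n$ and $v_z=|L_z'|/2^n$. By Lemma \ref{LemRank},
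$$\rho\geq2^n\sum_zu_z(1-v_z).$$
Since $\rho'=\rho+|L'|-|L|$, it follows that
$$\rho+\rho'\geq2^n\sum_z(u_z+v_z-2u_zv_z).$$
On the other hand, $|L_z\triangle L_z'|\leq2^n\min\{u_z+v_z,\,2-u_z-v_z\}$. It remains to note that
$$\min\{u+v,\,2-u-v\}\leq2(u+v-2uv),\qquad u,v\in[0,1].$$
If $u+v\leq1$, this follows from $4uv\leq(u+v)^2\leq u+v$. The other case follows on replacing $(u,v)$ by $(1-u,1-v)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropMatch}]
\emph{Step 1: operators that follow the boundary.} Let $\Pi_i$ be the coordinate projection onto the patterns with $y_i=1$. It preserves $V_{L'}$, so $H_i=D^{-1}\Pi_iD$ preserves $V'$. The operator $H_i$ acts only on the $i$-th factor, by the matrix $D_i^{-1}\operatorname{diag}(0,1)D_i$. The $(1,0)$ and $(0,1)$ entries of this matrix are
$$\frac{D_i(0,0)D_i(1,0)}{\det D_i}\qquad\text{and}\qquad-\frac{D_i(0,1)D_i(1,1)}{\det D_i}.$$
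So its $(1-b,b)$ entry is nonzero exactly when $(i,b)\in J$.

Let $P$ be the coordinate projection onto $L^c$, and let $E_i$ be the restriction of $PH_i$ to $V_L$. If $(i,x_i)\in J$ and $x^{(i)}\notin L$, then $E_i$ sends the unit vector at $x\in L$ to a nonzero multiple of the unit vector at $x^{(i)}$. Otherwise it sends that vector to zero. For a subspace $U\subset V_L$, put
$$E(U)=\sum_{i=1}^mE_iU,\qquad f(U)=\dim U-\dim E(U).$$
Since $W\subset V'$, we have $E(W)\subset PV'$. The kernel of $P$ on $V'$ is $W$, so $\dim PV'=\rho'$. Hence
\begin{equation}\label{fW}
f(W)\geq|L|-\rho-\rho'.
\end{equation}

\emph{Step 2: a coordinate subspace maximizes $f$.} We use a supermodularity argument that is familiar from the theory of noncommutative rank \citep{IQS}. We have $E(U_1+U_2)=E(U_1)+E(U_2)$ and $E(U_1\cap U_2)\subset E(U_1)\cap E(U_2)$. Therefore
$$f(U_1+U_2)+f(U_1\cap U_2)\geq f(U_1)+f(U_2).$$
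So the sum of two maximizers of $f$ is a maximizer, and there is a unique maximizer $U^*$ of largest dimension.

Let $\sigma_j$ multiply the entry at $x$ by $(-1)^{x_j}$. Then $E_i\sigma_j=\pm\sigma_jE_i$, so $f(\sigma_jU)=f(U)$ for all $U$. By uniqueness, $U^*$ is invariant under every $\sigma_j$. The projection onto a single pattern is a product of operators $(1\pm\sigma_j)/2$, so it also preserves $U^*$. Thus $U^*=V_K$ for some $K\subset L$.

\emph{Step 3: counting.} Take $\nu(J)$ disjoint pairs as in the definition of $\nu(J)$. At least $\nu(J)-|L\setminus K|$ of them have their $L$-endpoint in $K$. The unit vectors at their other endpoints are distinct and lie in $E(V_K)$. Hence
$$f(W)\leq f(V_K)\leq|K|-\big(\nu(J)-|L\setminus K|\big)=|L|-\nu(J).$$
Together with \eqref{fW}, this gives $\nu(J)\leq\rho+\rho'$.
\end{proof}

\end{document}
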